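\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\TB}{T_{\rm BIBD}}
\newcommand{\TS}{T_{\rm SRS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\textbf{A Short Proof That Low-Order Inclusion Probabilities\\
Do Not Determine Asymptotic Normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random line of a finite projective plane includes each point, and each
pair of points, with the same probability as simple random sampling without
replacement (SRSWOR). Chen (2026) proved that, on suitable populations, the
sample total nevertheless has a centered exponential limit under the first
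plan and a standard normal limit under the second. That proof obtains the
populations by inverting an incidence matrix and controlling a random
permutation with a concentration inequality. We give a shorter proof in which
the population is written down directly. A classical partition of the plane
of order $r^2$ divides the units into strata so that every line takes one unit
from each stratum and $r$ further units from a single stratum. For a centered
population that is constant on strata, the total over a random line is
therefore distributed exactly as $r$ times one random population value. The
SRSWOR total is covered by the central limit theorem for independent summands.
The same argument allows any law with mean zero and variance one in place of
the centered exponential.
\end{abstract}

\medskip
\noindent
\textbf{MSC2020 subject classifications.}
Primary 62D05, 60F05; secondary 05B05, 51E15.

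\medskip
\noindent
\textbf{Keywords and phrases.}
Baer subplane; balanced incomplete block design; central limit theorem;
inclusion probability; stratification; survey sampling.

\section{Introduction}

Confidence intervals in survey sampling usually rest on a variance formula
and a central limit theorem (CLT). The variance formula needs little
information about the sampling plan. Let $S$ be a random sample from a
population with values $y_1,\ldots,y_N$, and let
\[
\pi_i=P(i\in S),\qquad \pi_{ij}=P(i,j\in S)
\]
be its inclusion probabilities. The sample total $T=\sum_{i\in S}y_i$
satisfies
\begin{equation}
\label{eq:moments}
\bbE T=\sum_i\pi_iy_i,
\qquad
\bbE T^2=\sum_i\pi_iy_i^2+\sum_{i\ne j}\pi_{ij}y_iy_j .
\end{equation}

Proofs of the CLT use much more. For simple random sampling without
replacement (SRSWOR), the basic results are those of \citet{erdos1959} and
\citet{hajek1960}. Many other plans share the $\pi_i$ and $\pi_{ij}$ of
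SRSWOR, in particular those that draw a random block from a balanced
incomplete block design (BIBD); see \citet{chakrabarti1963} and
\citet{foody1977}. \citet[Theorem~4.1]{chen2026} showed that these plans need
not share its CLT. For the BIBDs given by projective planes, there are
populations whose sample total is asymptotically normal under SRSWOR and
asymptotically a centered exponential under block sampling. This is a sampling
counterpart of the failure of the CLT under pairwise independence
\citep{janson1988,avanzi2021}.

Chen's proof, the only one known to us, starts from the $N$ desired block
totals and solves a linear system for the population. The solution might have
a few dominant values. To exclude this, the totals are permuted at random, and
the Hoeffding--Serfling inequality is combined with a union bound over all
units. A finite-population CLT is then applied. This suggests a question:
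{\bf is there an explicit population on which both limits can be read off
directly?}

{\bf There is, and it consists of repeated exponential quantiles.}

We take a plane of order $q=r^2$ and split its points into $M=r^2-r+1$ strata
of equal size. Every unit in stratum $h$ receives the value $r^{-1}\log(M/h)$,
minus the population mean. Each block turns out to consist of one unit from
every stratum and $r$ extra units from a single stratum. The first group sums
to zero, and the second sums to one centered exponential quantile. No value is
dominant, since all are at most $r^{-1}\log M$ in absolute value. Thus there is
no linear system to solve, no permutation to find and no tail probability to
estimate. The only CLT we use is the one for independent bounded summands.

The theorem, the sampling plan and the use of exponential quantiles are due to
\citet{chen2026}. The strata form the classical partition into Baer subplanes
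\citep{bruck1960}, which comes from the cyclic model of \citet{singer1938}.
Their intersections with lines are well known in finite geometry
\citep{hirschfeld1998}, and \citet{nagy2026} use them to build point sets that
meet most lines equally often. We prove the property we need by a dimension
count. Our contribution is the observation that a population constant on these
strata proves Chen's theorem.

Section~\ref{sec:connection} defines the sampling plan, and
Section~\ref{sec:strata} constructs the strata.
Section~\ref{sec:population} gives the population and completes the proof.
Sections~\ref{sec:numerical} and~\ref{sec:discussion} contain a small example
and some remarks, neither of which is needed for the proof.

\section{Connecting projective planes and SRSWOR}
\label{sec:connection}

Let $K$ be a three-dimensional vector space over the finite field $\bbF_q$.
The population units are the one-dimensional subspaces of $K$. Each
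two-dimensional subspace $L$ defines a block, namely the set of units
contained in $L$. Units and blocks are the points and lines of the projective
plane $PG(2,q)$. The population size and block size are
\[
N=\frac{q^3-1}{q-1}=q^2+q+1,
\qquad
n=\frac{q^2-1}{q-1}=q+1 .
\]
The \emph{BIBD plan} takes a uniformly chosen block as the sample $S$.

Two distinct units span exactly one $L$, so $\pi_{ij}$ is the same for all
pairs. This is also true of SRSWOR. Every plan of fixed size $n$ satisfies
$\sum_{j:\,j\ne i}\pi_{ij}=(n-1)\pi_i$ and $\sum_i\pi_i=n$. Hence both plans
have
\begin{equation}
\label{eq:inclusion}
\pi_i=\frac nN,
\qquad
\pi_{ij}=\frac{n(n-1)}{N(N-1)}\quad(i\ne j).
\end{equation}

\section{A stratified projective plane}
\label{sec:strata}

From now on, $r$ is a prime power and
\[
q=r^2,\qquad M=r^2-r+1,
\qquad\text{so that}\qquad
N=(r^2+r+1)M,\qquad n=M+r .
\]

\begin{lemma}
\label{lem:strata}
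The units can be divided into strata $C_1,\ldots,C_M$ of equal size so that
every block has $r+1$ units in one stratum and exactly one unit in each of the
others.
\end{lemma}

\begin{proof}
Take $K$ to be the field $\bbF_{r^6}$. It has subfields $\bbF_q=\bbF_{r^2}$
and $V=\bbF_{r^3}$, whose intersection is $\bbF_r$
\citep[Theorem~2.6]{lidl1997}. With a star denoting the nonzero elements, the
units may be identified with the elements of the group $K^*/\bbF_q^*$. Let
$\varphi:K^*\to K^*/\bbF_q^*$ be the quotient map. The strata are the cosets
\[
\varphi(\alpha V^*),\qquad \alpha\in K^*,
\]
of the subgroup $\varphi(V^*)$. Since $V^*\cap\bbF_q^*=\bbF_r^*$, the map
$\varphi$ is $(r-1)$-to-one on each $\alpha V^*$. Each stratum therefore has
$(r^3-1)/(r-1)=r^2+r+1$ units, and there are $M$ strata.

Consider the block defined by $L$. It contains the unit $\varphi(x)$ exactly
when $x\in L$. Over $\bbF_r$, the spaces $L$, $\alpha V$ and $K$ have
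dimensions $4$, $3$ and $6$, so
\[
d=\dim_{\bbF_r}(L\cap\alpha V)\ge 4+3-6=1 .
\]
The block has $(r^d-1)/(r-1)$ units in the stratum $\varphi(\alpha V^*)$, and
this number is either $1$ or at least $r+1$. The $M$ counts add up to $n=M+r$.
Hence one of them is $r+1$ and all the others are $1$.
\end{proof}

Under the BIBD plan, let $J$ be the index of the stratum that supplies $r+1$
units of the sample. By Lemma~\ref{lem:strata} and \eqref{eq:inclusion},
\[
1+rP(J=h)=\bbE|S\cap C_h|=\frac NM\cdot\frac nN=1+\frac rM .
\]
Thus $J$ is uniform on $\{1,\ldots,M\}$.

\section{An explicit population and its limiting distributions}
\label{sec:population}

For $h=1,\ldots,M$, put $x_h=\log(M/h)$ and $w_h=x_h-\bar x$, where $\bar x$
is the average of the $x_h$. The population is
\begin{equation}
\label{eq:population}
y_i=\frac{w_h}{r}\qquad\text{for } i\in C_h .
\end{equation}
Write $\TB$ and $\TS$ for its sample totals under the BIBD plan and under
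SRSWOR of size $n$. All limits are taken as $r\to\infty$ through prime powers,
for example $r=2^m$.

\subsection{The BIBD sample total}

Since $\sum_h w_h=0$, Lemma~\ref{lem:strata} gives the exact identity
\begin{equation}
\label{eq:identity}
\TB=\sum_{h=1}^M\frac{w_h}{r}+r\cdot\frac{w_J}{r}=w_J .
\end{equation}
Let $U$ be uniform on $(0,1)$. Then $\lceil MU\rceil$ has the law of $J$, and
$E=-\log U$ is standard exponential. For every value of $U$,
\[
0\le x_{\lceil MU\rceil}\le E,
\qquad
x_{\lceil MU\rceil}\longrightarrow E .
\]
By dominated convergence, $\bar x\to1$ and $M^{-1}\sum_h x_h^2\to2$. Therefore
\begin{equation}
\label{eq:exponential}
\TB\xrightarrow{d}E-1,
\qquad
\sigma^2:=\frac1M\sum_{h=1}^M w_h^2\longrightarrow1 .
\end{equation}

\subsection{The SRSWOR sample total}

The strata have equal size, and $x_h$ and $\bar x$ both lie in $[0,\log M]$.
Hence
\begin{equation}
\label{eq:conditions}
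\sum_i y_i=0,
\qquad
\frac nN\sum_i y_i^2=\frac{q+1}{q}\,\sigma^2\longrightarrow1,
\qquad
b:=\max_i|y_i|\le\frac{\log M}{r}\longrightarrow0 .
\end{equation}
One could now finish by quoting the finite-population CLT, as
\citet{chen2026} does. Because $n(n-1)<N$, the standard comparison with
sampling with replacement avoids that theorem in a few lines.

Draw units $I_1,\ldots,I_n$ independently and uniformly, and let
$T'=\sum_k y_{I_k}$. By \eqref{eq:conditions}, the summands are independent,
centered and bounded by $b\to0$, and the variance of their sum tends to one.
Under these conditions, Lindeberg's CLT
\citep[Theorem~27.2]{billingsley1995} gives $T'\xrightarrow{d}N(0,1)$.

Let $R$ be the number of draws that repeat an earlier draw. Replace them by
$R$ distinct units chosen uniformly from the units not drawn. The result is a
set of $n$ units whose law is unchanged by any relabeling of the population,
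so it is an SRSWOR sample. Since $R$ is at most the number of pairs $k<l$ with
$I_k=I_l$,
\[
\bbE|\TS-T'|\le 2b\,\bbE R\le 2b\,\frac{n(n-1)}{2N}\le b\longrightarrow0 .
\]
By Slutsky's theorem,
\begin{equation}
\label{eq:normal}
\TS\xrightarrow{d}N(0,1).
\end{equation}

\subsection{The two limits}

Collecting these facts gives Theorem~4.1 of \citet{chen2026}.

\begin{theorem}
\label{thm:main}
There is a sequence of finite populations of sizes $N=q^2+q+1$, with
$q\to\infty$, on which the projective-plane BIBD plan and SRSWOR, both of
sample size $n=q+1$, behave as follows.
\begin{enumerate}
\item
Both plans have $\pi_i=n/N$ for all $i$ and $\pi_{ij}=n(n-1)/\{N(N-1)\}$ for
all $i\ne j$.
\item
$\TB\xrightarrow{d}E-1$, where $E\sim\operatorname{Exp}(1)$.
\item
$\TS\xrightarrow{d}N(0,1)$.
\end{enumerate}
For every member of the sequence, the two totals have mean zero and equal
variances. The common variance tends to one.
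\end{theorem}

\begin{proof}
Take $q=r^2$ and the populations \eqref{eq:population}. The three numbered
claims are \eqref{eq:inclusion}, \eqref{eq:exponential} and
\eqref{eq:normal}. By \eqref{eq:moments} and \eqref{eq:inclusion}, the two
totals have the same mean and variance. By \eqref{eq:identity} and the
uniformity of $J$, these are $0$ and $\sigma^2$, and $\sigma^2\to1$.
\end{proof}

\section{A numerical example}
\label{sec:numerical}

The mechanism can be checked by hand for $r=3$, where $N=91$, $n=10$ and
$M=7$. In the cyclic labeling of \citet{singer1938}, the units are the
integers modulo $91$ and the blocks are the translates of
\[
D=\{0,1,3,9,27,49,56,61,77,81\}.
\]
The strata are the residue classes modulo $7$. Reducing the elements of $D$
modulo $7$ gives
\[
0,\ 1,\ 3,\ 2,\ 6,\ 0,\ 0,\ 5,\ 0,\ 4 .
\]
Thus $D+j$ has four units in the class of $j$ and one in each other class. For
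any centered population with period $7$, the total over $D+j$ is exactly
$3y_j$.

The simulation in \citet{chen2026} uses $q=1024$, which is the case $r=32$.
Here the $1{,}049{,}601$ units fall into $993$ strata of size $1057$. Every
block takes $33$ units from one stratum and one unit from each of the other
$992$.

\section{Discussion}
\label{sec:discussion}

Identity \eqref{eq:identity} explains why the CLT fails. After
standardization, the total of the $n$ sampled values has exactly the law of a
single value drawn from the population. The block design reduces the variance
of the sample mean just as SRSWOR does, but it leaves the shape of the
distribution unchanged.

Consequently, Theorem~\ref{thm:main} holds with $E-1$ replaced by any random
variable of mean zero and variance one. Let $Q$ be its quantile function, and
use
\[
w_h=M\int_{(h-1)/M}^{h/M}Q(u)\,du
\]
in \eqref{eq:population}. These numbers sum to zero. Also
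$w_{\lceil MU\rceil}\to Q(U)$ in $L^2$: this is clear for continuous functions
on $[0,1]$, which are dense, and averaging over intervals is an $L^2$
contraction. This gives the analogue of \eqref{eq:exponential}. By $M\le r^2$,
the Cauchy--Schwarz inequality and the integrability of $Q^2$,
\[
b^2\le\max_h\frac{w_h^2}{M}
\le\max_h\int_{(h-1)/M}^{h/M}Q(u)^2\,du\longrightarrow0 .
\]
The rest of the proof is unchanged.

The strata require the order $q$ to be a square. This suffices for the
theorem, which asserts the existence of one sequence of populations; Chen's
randomized argument can also be run at nonsquare orders. We do not address the
conjecture in \citet{chen2026} on inclusion probabilities of order three and
higher.

\end{document}
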